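# THE PRICE OF FAULT TOLERANCE IN TIERED GOSSIP IS DOUBLY LOGARITHMIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A server averages $n$ models with $2n$ exchanges, but one crash stops it. Flat gossip has no such weak point, but it spends order $n\log(1/\beta)$ exchanges to shrink the consensus distance by a factor $\beta$. Tiered designs aim for the advantages of both, and we determine how far any design can go. Suppose the communication schedule is fixed in advance and an adversary crashes up to $f\le n/5$ nodes. The minimum number of exchanges needed to achieve contraction $\beta$ on three quarters of the nodes is
$$\Theta\big(n+f\min\{\log\log(1/\beta),\ \log f\}\big).$$
The lower bound allows any topology, any number of hops, unbounded messages, and nonlinear or randomized aggregation. The upper bound comes from *Sweep*, a protocol in which ordinary nodes take turns as relays. Sweep tolerates any constant fraction of crashes with $O(\log\log(1/\beta))$ exchanges per node and $O(\log(1/\beta))$ hops. Combined with SGD, it reaches a target accuracy in the same order of rounds as minibatch SGD with a reliable server.

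## 1 INTRODUCTION

Collaborative training repeatedly averages the models of many devices. Federated Learning (FL) (McMahan et al., 2017) does so with two exchanges per device and depends on one server. Peer-to-Peer Learning (P2PL) (Lian et al., 2017) removes the server, and pays for each constant-factor gain in consensus with another exchange at every node.

Tiered Gossip Learning (TGL) (Anonymous) lies between the two. Leaves push to a small set of relays, the relays gossip, and the leaves pull. Mixing is cheap because the relays are few. For the same reason, an adversary can stop the system by crashing few nodes. Adding relays restores resilience and brings back the cost of flat gossip. The analysis of TGL has no failures in it, so it leaves open the question behind the design: *how many model exchanges does fault-tolerant mixing need?*

Our starting point is that a relay tier has to be narrow, but it does not have to be permanent. We arrange all nodes into many narrow tiers that gossip one after another. Sparse links between tiers carry the computation past those that have been destroyed, and a counter attached to each model records how much mixing it has undergone. Each node is active only briefly, while the contractions of the surviving tiers multiply.

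Our contributions are the following.

1. **A protocol.** Sweep contracts the consensus distance by $\beta$ with $O(\log\log(1/\beta))$ exchanges per node. Under $f$ crashes, only $O(f)$ nodes miss the result, and the mean moves no more than if a server had lost $O(f)$ inputs, up to an error controlled by $\beta$ (Theorem 4.2).

2. **A matching lower bound.** No protocol with a fixed schedule does better, however long it runs (Theorem 4.1). In particular, at a constant crash fraction, FL's linear cost is out of reach as $\beta\to0$ and $n\to\infty$.

3. **A learning guarantee.** SGD with Sweep retains linear speedup when a new set of nodes crashes in every round (Theorem 4.5).

## 2 BACKGROUND AND RELATED WORK

**Related Work.** Exponential graphs (Ying et al., 2021), Base-$(k+1)$ graphs (Takezawa et al., 2023) and Epidemic Learning (De Vos et al., 2023) improve mixing per edge. Reaching contraction $1/n$ with them takes order $\log n$ exchanges per node even without failures. Section 5 shows that this is unavoidable for doubly stochastic mixing.

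Our task combines approximate agreement (Dolev et al., 1986) with the almost-everywhere relaxation of Dwork et al. (1988), which is necessary when crashes can isolate a node. For the stronger task of delivering all surviving inputs to everyone, Chlebus et al. (2023) use $O(n+f\log n\log f)$ messages of linear size. Consensus is possible with $O(n)$ messages if the communication pattern reacts to failures, in $O(n^{1+\epsilon})$ rounds (Galil et al., 1995). It is also possible if the pattern is random and the adversary is oblivious (Gilbert & Kowalski, 2010). We study the setting of topology design, where edges are chosen beforehand, and we let the adversary know them. We know of no earlier tight bound in this setting.

Several ingredients come from earlier work.

- Our tier graph is the depth-robust graph of Erdős et al. (1975), in the strong form found in Alwen et al. (2018) and Buchin et al. (2020). Klawe (1994), building on Schnitger (1983), combined depth-robustness with expanders to preserve reachability.
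- Quorums on expanders resemble the local probing used by Chlebus et al. (2023). Simulation by committees goes back to Bracha (1987).
- Chains of indistinguishable executions are the classical tool for bounding *rounds* (Dolev & Strong, 1983; Fekete, 1990).
- Our chain is organized like reversible pebbling (Bennett, 1989). Our bounds parallel the pebbling bound of Hopcroft et al. (1977) and the doubly exponential trade-off of Lengauer & Tarjan (1982).

The new steps are the proof that counters certify agreement across different paths (Lemma A.3), and the argument that turns few *edges* into a short chain (Lemmas A.4 and A.5).

**Background.** Node $i\in[n]$ holds a model $x_i$. A *schedule* is a sequence of $M$ directed edges, and as in TGL each edge costs one exchange. Simultaneous edges may be listed in any order. The message on an edge is any function of the sender's input, random coins, and what the sender received or failed to receive on earlier edges. A node that *crashes* delivers its messages up to some point of the sequence and none afterwards. Each survivor outputs a model $y_i$. In one *hop*, each node sends at most one message and receives at most one. Logarithms are to base 2.

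**Consensus Distance.** For $\mathcal A\subseteq[n]$, let $\bar y_{\mathcal A}$ be the mean over $\mathcal A$, and put
$$\mathrm{CD}_{\mathcal A}(y)=\frac1n\sum_{i\in\mathcal A}\|y_i-\bar y_{\mathcal A}\|^2,\qquad \mathrm{CD}=\mathrm{CD}_{[n]}.$$

**Mixers.** A protocol on a fixed schedule is an *$(f,\beta)$-mixer* if two conditions hold.

- If all inputs are equal and nobody crashes, every node outputs that input.
- For every input and every pattern of at most $f$ crashes, some set $\mathcal A$ of at least $3n/4$ survivors satisfies $\mathbb E\,\mathrm{CD}_{\mathcal A}(y)\le\beta\,\mathrm{CD}(x)$. The set may depend on the coins.

Let $M^*(n,f,\beta)$ be the least number of edges of an $(f,\beta)$-mixer.

## 3 DESIGN OF SWEEP

Fix $\eta=2^{-24}$, $\lambda=\eta^2$ and $\theta=2^{-9}$, and let $J$ denote exact averaging. There is a constant $D$ such that, for every $m\ge1$, some $D$-regular undirected multigraph on $[m]$ has a walk matrix $A$ with $\|A-J\|_{\rm op}\le\lambda$. A fixed power of a bounded-degree expander will do (Hoory et al., 2006).

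**Quorum Step.** Each position of such a graph is either empty or holds a pair (model, level), which it sends along its $D$ edges. A position that receives fewer than $(1-\eta)D$ pairs becomes empty. Otherwise its new level is the largest $q$ such that at least $(1-\eta)D$ received pairs have level at least $q$. Its new model is the average of all received models of level at least $q$.

**Tiers.** Let $R$ be the least positive integer with $(2R)^{-R}\le\beta$, capped at $n$. Put
$$m=\lceil n/R\rceil,\qquad k=\lceil\log(2R)\rceil .$$
There are $2R$ tiers, and tier $t$ consists of the *roles* $(t,p)$ for $p\in[m]$. Roles are dealt to nodes cyclically. Since $n\le Rm\le2n$, every node plays one or two roles in tiers $1,\dots,R$, and one or two in the remaining tiers. Tiers are linked by the graph $\Gamma$ of Lemma A.2, which has degree $O(k)$.

**Stage 1: Push.** Every model starts at level 0. All $n$ nodes run $k$ quorum steps and obtain models $z_i$. Each role then gets a *seed* of level 0. In tiers $t\ge2$, the seed is the pair held by the role's own node.

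The seed of role $(1,p)$ is $(Qz)_p$, where $Q_{pi}$ is the fraction of the interval $[(p-1)n/m,\,pn/m]$ covered by $[i-1,i]$. Each row of $Q$ sums to 1 and has at most $R+1$ nonzero entries. Each column sums to $m/n$ and has at most two. The nodes of a row pass along a partial sum, and the seed is empty if any term or message is missing.

**Stage 2: Sweep.** The tiers act in order. Each takes over the most advanced models that reach it, mixes them, and raises their levels.

**Stage 3: Accept.** A node accepts a model only if that model has skipped few tiers.

---
**Algorithm 1** Sweep

1. Run Stage 1.
2. **For** $t=1,\dots,2R$:
   - Role $(t,p)$ receives the final pair of $(s,p)$ for each edge $s\to t$ of $\Gamma$.
   - It keeps a pair of highest level among these and its seed, breaking ties in a fixed order.
   - Tier $t$ runs $k$ quorum steps. Each nonempty role then adds 1 to its level.
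3. Each node inspects its first role $(t,p)$ with $t>R$. It *accepts* the final model of that role if the level is at least $t-R/4$.

---

A node that does not accept outputs its input, if it has one. All edges are fixed in advance. All models are convex combinations of the inputs, with weights that do not depend on the input values.

## 4 THEORETICAL ANALYSIS

Throughout, $n\ge16$ and $0\le\beta\le1/16$, with $\log(1/0)=\infty$.

**Theorem 4.1** (Optimal number of exchanges). *For $1\le f\le n/5$,*
$$M^*(n,f,\beta)=\Theta\big(n+f\min\{\log\log(1/\beta),\ \log f\}\big),$$
*with absolute implied constants.*

The lower bound asks only for agreement. Sweep also preserves the mean and admits nodes that have no model yet.

**Theorem 4.2** (Guarantees of Sweep). *Sweep takes $O(\log(1/\beta))$ hops. Each node sends and receives $O(\min\{\log\log(1/\beta),\log n\})$ messages, each holding at most one model and one counter.*

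*There are absolute constants $\alpha,K>0$ with the following property. Suppose the nodes in $\mathcal I$ start with models, the other $g$ nodes start empty, at most $f$ nodes crash, and $f+g\le\alpha n$. Then the set $\mathcal A$ of accepting survivors satisfies*
$$|\mathcal A|\ge n-Kf-g/2,\tag{1}$$
$$\mathrm{CD}_{\mathcal A}(y)\le\beta\,\mathrm{CD}_{\mathcal I}(x),\tag{2}$$
$$\|\bar y_{\mathcal A}-\bar x_{\mathcal I}\|^2\le K\Big(\frac{f+g}{n}+\beta\Big)\mathrm{CD}_{\mathcal I}(x).\tag{3}$$

**Corollary 4.3** (Any crash fraction). *Fix $\alpha'<1$ and $\epsilon>0$, and let $g=0$. A variant of Sweep satisfies Theorem 4.2 for all $f\le\alpha'n$, with constants depending on $\alpha'$ and $\epsilon$, and with $|\mathcal A|\ge n-(1+\epsilon)f$.*

For learning, let $F=\frac1n\sum_iF_i$ and $\Delta_0=F(x_0)-\inf F$. We use the same conditions as TGL.

**Assumption 4.4.** Each $F_i$ is $L$-smooth. Stochastic gradients are unbiased, independent across nodes, and have variance at most $\sigma^2$. For all $x$, $\frac1n\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\mathcal H^2$.

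All nodes start at $x_0$. In round $t$, the set $\mathcal A_t$ of nodes holding a model takes one SGD step, and then all nodes run Sweep. Nodes that crash or do not accept begin the next round empty. The crash pattern may depend on all earlier rounds, but not on the current gradient noise.

**Theorem 4.5** (Convergence). *Under Assumption 4.4, suppose at most $f\le\alpha n/(2K+1)$ nodes crash in each round. With step size $\gamma=\min\{1/L,\sqrt{n\Delta_0/(L\sigma^2T)}\}$,*
$$\frac1{nT}\sum_{t<T}\mathbb E\sum_{i\in\mathcal A_t}\|\nabla F(x_t^{(i)})\|^2=O\Big(\sqrt{\frac{L\Delta_0\sigma^2}{nT}}+\frac{L\Delta_0}{T}+\frac fn\mathcal H^2+\beta(\sigma^2+\mathcal H^2)\Big).$$

The first two terms are the rate of minibatch SGD. The last falls below $\varepsilon^2$ at a cost of $O(\log\log(16+(\sigma^2+\mathcal H^2)/\varepsilon^2))$ exchanges per node and round.

A reliable server also incurs the third term. Give $f$ permanently crashed nodes the loss $Lx^2/2\pm\mathcal H\sqrt{n/f}\,x$, with a common unknown sign, and give the others $Lx^2/2$. At every $x$, one of the two signs yields $|\nabla F(x)|^2\ge f\mathcal H^2/n$.

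Appendix A states the lemmas, and Appendix B contains all proofs.

## 5 EVALUATION

Our comparison is analytical. Table 1 takes $\beta=1/n$.

Table 1: Cost of reaching contraction $1/n$.

| Scheme | Exchanges per node | Adversarial crashes tolerated |
|---|---|---|
| Server or tree | $O(1)$ on average | none |
| One TGL round with $\Theta(n)$ relays | $\Theta(n^{1/3})$, by its contraction bound | not analyzed |
| Any doubly stochastic schedule | at least $\log n-1$ on average | bound holds with no crashes |
| Sweep | $O(\log\log n)$ | any constant fraction |
| Any fixed schedule tolerating $\Omega(n)$ crashes | $\Omega(\log\log n)$ on average | $\Omega(n)$ |

The third row is a standard entropy count. Let $W$ be a product of doubly stochastic matrices with $M$ nonzero off-diagonal entries in total, and suppose $\|W-J\|_{\rm op}^2\le\beta$ with $\beta\ge1/n$. Each row of $W$ has squared norm at most $2\beta$, and hence entropy at least $\log(1/(2\beta))$. A walk through the factors from a uniform node stays uniform. A step from a node of in-degree $d$ adds entropy at most $\log(1+d)\le d$. Therefore $M/n\ge\log(1/(2\beta))$.

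## 6 DISCUSSION

Tiers reduce the per-node cost of robust mixing exponentially compared with doubly stochastic gossip, and they can do so without high-capacity relays. When $f\ll n$, the optimum is attained by TGL's push–gossip–pull layout, with $\Theta(f)$ relays running Sweep as the gossip stage.

The results have limits. The constants are very large, and we make no claim about practical speed. Sweep needs node indices and a shared schedule, and it does not handle Byzantine faults. The lower bound concerns one mixing operation on a schedule known to the adversary. It does not bound every learning algorithm, and the protocols cited in Section 2 show that some restriction on the schedule is needed.

## A APPENDIX - PROOF SKETCH

For the upper bound, few crashes damage few tiers, so some path visits almost all tiers and most nodes accept. Any two accepted models have many tiers in common. Each common tier contracts their difference by more than the other tiers can enlarge it.

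For the lower bound, we join the all-zero execution to the all-one execution by small changes that most nodes cannot see. To hide a change in one part of the schedule, we first crash the nodes that would report it, starting with those that act soonest. With $M$ edges, this can be done using $f$ crashes and $2^{2^{O(M/f)}}$ steps. Each step moves the output by $O(\sqrt\beta)$.

### A.1 All Lemmas

It suffices to treat scalar models, because Sweep acts on each coordinate with the same weights. In its analysis, we let a crashed node continue to receive and compute, so that only its outgoing messages are lost. A position is *faulty* if its node crashes at any time.

On a set of $m$ positions, write
$$\|v\|^2=\frac1m\sum_pv_p^2,\qquad\mu(S)=\frac{|S|}m,\qquad\mathcal E(y;S,S')=\frac1{m^2}\sum_{p\in S,\,p'\in S'}(y_p-y_{p'})^2 .$$
We call $\mathcal E$ the *energy*. Empty positions contribute nothing to any sum. Note that
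$$\mathcal E(y;S,S)=2\mu(S)\,\|(y-\bar y_S)1_S\|^2.\tag{4}$$

**Lemma A.1** (One quorum step). *Let $y,y'$ be the models before and after a step. Let $S_q,T_q$ be the positions of level at least $q$ before and after it. Let $X$ consist of the positions that are faulty or outside $S_q$. For all $q,q'$ and real $c$:*

*(a) $\mathcal E(y';T_q,T_{q'})\le\theta^2\,\mathcal E(y;S_q,S_{q'})$.*

*(b) $\|(y'-c)1_{T_q}\|^2\le2\|(y-c)1_{S_q}\|^2$.*

*(c) If $\|(y-c)_+1_{S_q}\|\le e$, then $\|(y'-c-2e)_+1_{T_q}\|\le2\lambda e$.*

*(d) If $\mu(X)\le\eta/2$, then $1-\mu(T_q)\le4\eta^2\mu(X)$.*

*(e) If $\mu(X)\le\eta/2$ and no level exceeds $q$, then $|\bar y'_{T_q}-\bar y_{S_q}|\le2\sqrt{D\,\mu(X)\,\mathcal E(y;S_q,S_q)}$.*

**Lemma A.2** (Tier graph; known). *For $N\ge2$ there is a graph $\Gamma$ on $[N]$ of degree $O(\log N)$ whose edges point forward and include every $t\to t+1$, with the following property. For each $B\subseteq[N]$, some path avoids $B$ and omits at most $16|B|$ vertices.*

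A *layer* is either the seeds of one tier, which have *time* 0, or the final pairs of tier $t$, which have time $t$. Let $E(a,q;b,q')$ be $m^{-2}$ times the sum of squared differences between the models of level at least $q$ in layer $a$ and those of level at least $q'$ in layer $b$.

**Lemma A.3** (Levels certify agreement). *Suppose $E\le E_0$ for all pairs of seed layers. Under any crash pattern, layers $a,b$ with times $s\le t$ satisfy, for all integers $q,q'$,*
$$E(a,q;b,q')\le E_0\,4^{k(s+t)}\,\theta^{2k(q+q'-t)}.$$

For the lower bound, put $n$ loops $(v,v)$ at the start of the schedule. They carry no message and mark where each node reads its input. Let $M'=M+n$.

A *gap* consists of a node and two consecutive edges on which it appears, as sender or receiver. It starts at the first edge and ends at the second. Each edge starts at most two gaps, so there are at most $2M'$ gaps.

Partition the schedule into consecutive blocks $1,\dots,N$. A nonempty sequence of blocks $a_1<\dots<a_r$ *captures* the gaps that, for some $i<r$, start in block $a_i$ and end in one of the blocks $a_i+1,\dots,a_{i+1}$. Let $\kappa_a$ be the largest number of gaps captured by a sequence with $a_1\ge a$.

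**Lemma A.4** (Partition). *Let $1\le f\le n/5$ and $u=M'/f$, and suppose $10^{5u}\le f/2$. There is a partition into at most $10^{5u}$ blocks, each with at most $n/8$ edges, for which $\kappa_1\le f$.*

An *execution* consists of inputs in $\{0,1\}$ and crash times $\tau(v)\in\{0,\dots,N,\infty\}$. Node $v$ delivers its messages in the blocks up to $\tau(v)$, and it survives if $\tau(v)=\infty$. A node's *view* is its input and everything it receives.

Two executions are *adjacent* if, outside some set of at most $n/4$ nodes, every node surviving in both has the same view in both, for every value of the coins. They *differ only in block $a$* if they have the same survivors, the same inputs at loops outside block $a$, and the same set of delivered edges outside block $a$.

**Lemma A.5** (Short chains). *Let every block have at most $n/8$ edges. Suppose two executions differ only in block $a$ and have at most $f_0$ crashes. Then they are joined by at most $(5N^2)^{N-a}$ steps between adjacent executions, each with at most $f_0+\kappa_a$ crashes.*

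## B COMPLETE PROOF

### B.1 Proof of Theorem 4.1

**Lower bound.** We first show that $M>n/4$. Otherwise at least $3n/4$ nodes receive nothing, and by the first mixer condition they output their own inputs. Give input 0 to $\lfloor3n/8\rfloor$ of them and input 1 to every other node. Any set $\mathcal A$ of size at least $3n/4$ contains at least $n/8-1\ge n/16$ nodes with each output. Hence $\mathrm{CD}_{\mathcal A}(y)\ge1/32$. This exceeds $\beta\,\mathrm{CD}(x)$, because $\mathrm{CD}(x)\le1/4$.

Let $u=M'/f$. If $10^{5u}>f/2$, then $\log f=O(u)$. Otherwise take the partition of Lemma A.4. Start from the crash-free execution with all inputs 0, and change the inputs to 1 one block at a time. Lemma A.5 gives a chain of at most $(5N^2)^N$ steps, with at most $f$ crashes throughout.

Run two adjacent executions with the same coins. Their sets $\mathcal A,\mathcal A'$ share at least $n/4$ nodes with identical outputs. Therefore
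$$\tfrac14(\bar y_{\mathcal A}-\bar y'_{\mathcal A'})^2\le2\,\mathrm{CD}_{\mathcal A}(y)+2\,\mathrm{CD}_{\mathcal A'}(y').$$
The right side has expectation at most $\beta$, so each step moves the mean by at most $2\sqrt\beta$ in $L^2$. The means at the two ends are 0 and 1. Thus
$$1\le2\sqrt\beta\,(5N^2)^N,\qquad N\le10^{5u},$$
which gives $\log\log(1/\beta)=O(u)$. In both cases $f\min\{\log\log(1/\beta),\log f\}=O(M+n)=O(M)$.

**Upper bound.** Let $C$ be a large integer constant. If $Cf>n$, apply Corollary 4.3 with $\alpha'=1/5$ and $\epsilon=1/4$.

Otherwise make $n_r=Cf$ of the nodes relays, and let $Q$ be the matrix of Stage 1 with $n_r$ rows. Each node $i$ sends its input to the at most two relays $p$ with $Q_{pi}>0$. Relay $p$ starts with $(Qx)_p$, or empty if a term is missing. Thus $g\le2f$. By Jensen's inequality, the consensus distance of the relays is at most $\mathrm{CD}(x)$.

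The relays run Sweep with parameter $\beta/2$. Each node then pulls from one relay, and each relay serves at most $2n/n_r$ nodes. By (1), all but $f+2(K+1)n/C\le n/4$ nodes survive and obtain an accepted model. By (2), their consensus distance is at most $\beta\,\mathrm{CD}(x)$. The number of edges is $O(n+n_r\min\{\log\log(1/\beta),\log n_r\})$, as required. ∎

### B.2 Proof of Theorem 4.2

Each node plays at most four roles, so it handles $O(k)$ messages. Stage 1 takes $O(k+R)$ hops, and each tier takes $O(k)$. The choice of $R$ gives $2\le R\le n$ and $(R-1)\log(2R-2)<\log(1/\beta)$. The cost bounds follow.

Write $V=\mathrm{CD}_{\mathcal I}(x)$ and $f_1=2f+4\eta^2g$. Take $\alpha$ sufficiently small.

**Step 1: Seeds.** By Lemma A.1(d), the number $\nu$ of faulty or empty nodes obeys $\nu'\le f+4\eta^2\nu$ during Stage 1. It stays at most $2f+g$ and ends at most $f_1$.

Let $S$ be the nonempty nodes after these steps, and let $c=\bar z_S$. The initial energy is at most $2V$. Parts (a) and (e), together with (4), give
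$$|c-\bar x_{\mathcal I}|=O\big(\sqrt{(f+g)V/n}\big),\qquad\frac1n\sum_{i\in S}(z_i-c)^2\le2\theta^{2k}V.\tag{5}$$
Put $e^2=2R\,\theta^{2k}V\le(2R)^{-17}V$. Every seed layer $w$ satisfies $\|w-c\|\le e$. For tier 1 this is Jensen's inequality. For the other tiers it holds because a tier uses distinct nodes and $n/m\le R$. We may therefore take $E_0=4e^2$.

**Step 2: Most nodes accept.** Call a role *spoiled* if it is faulty or its seed is empty. A faulty or empty node spoils at most four roles of its own and two roles through $Q$. So the fractions $\phi_t$ of spoiled roles in the tiers satisfy $\sum_t\phi_t\le6f_1/m$.

Call tier $t$ *bad* if $\phi_t>\eta/6$. Lemma A.2 gives a path $t_1<t_2<\cdots$ that avoids the bad tiers and omits at most
$$576f_1/(\eta m)\le R/4$$
tiers. Let $\psi_i$ be the fraction of roles of tier $t_i$ that are spoiled or finish below level $i$, and put $\psi_0=0$.

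Apply Lemma A.1(d) in tier $t_i$ with $q=i-1$. Initially $\mu(X)\le\psi_{i-1}+\phi_{t_i}$. Each step replaces this density by at most $\phi_{t_i}+\mu(X)/4$. By induction,
$$\psi_i\le\tfrac43\phi_{t_i}+\tfrac14\psi_{i-1},\qquad\mu(X)\le3\max_j\phi_{t_j}\le\eta/2\ \text{ throughout}.\tag{6}$$
Hence $\sum_i\psi_i\le12f_1/m$. Since $i\ge t_i-R/4$, level $i$ is enough for acceptance in tier $t_i$. It follows that
$$n-|\mathcal A|\le576f_1/\eta+12f_1\le1200f/\eta+2400\eta g .$$
This proves (1), and in particular $|\mathcal A|\ge n/2$.

**Step 3: Accepted models agree.** Let $E^*$ be the maximum, over tiers $R<s\le t$, of
$$E\big(s,\lceil s-R/4\rceil;\,t,\lceil t-R/4\rceil\big).$$
These levels satisfy $q+q'-t\ge s-R/2>R/2$. Lemma A.3 gives
$$E^*\le4e^2\,2^{8kR}\,\theta^{kR}\le4e^2(2R)^{-R}.$$
If $R<n$, this is at most $4e^2\beta$.

If $R=n$, then $m=1$, and a model of level $q$ has passed unchanged through $q$ tiers. Since $q+q'>t$, the two sets of tiers intersect, so $E^*=0$.

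In both cases $E^*\le\beta V/8$. Therefore
$$\mathrm{CD}_{\mathcal A}(y)=\frac1{2n|\mathcal A|}\sum_{i,j\in\mathcal A}(y_i-y_j)^2\le\frac{R^2m^2}{n^2}E^*\le4E^*,$$
which proves (2).

**Step 4: The mean.** By (5), it remains to show that $(\bar y_{\mathcal A}-c)^2=O((f_1/n+\beta)V)$.

*Case $f_1>\eta m/36$.* Put $c_t=c+4t\sqrt{2R}\,e$. We claim that the final models $y_t$ of tier $t$ satisfy $\|(y_t-c_t)_+\|\le e$.

The models entering tier $t$ are copied, position by position, from at most $2R$ layers. By induction, their excess over $c_{t-1}$ has norm at most $\sqrt{2R}\,e$. Apply Lemma A.1(c) $k$ times with $q=0$. The threshold rises by at most $4\sqrt{2R}\,e$, and the remaining excess is at most $(2\lambda)^k\sqrt{2R}\,e\le e$. This proves the claim.

Consequently $\bar y_{\mathcal A}\le c_{2R}+Rme/|\mathcal A|\le c_{2R}+4e$. The same argument applies to $-y$. Thus $(\bar y_{\mathcal A}-c)^2=O(R^3e^2)=O(V/R)$, and in this case $1/R\le m/n=O(f_1/n)$.

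*Case $f_1\le\eta m/36$.* No tier is bad, so (6) applies to the path $1,2,\dots,2R$ and gives $\mu(X)\le18f_1/m$. Follow the models of the highest possible level, which is $t-1$ during tier $t$. Their energy starts at most $4e^2$ and shrinks by $\theta^2$ in every quorum step. Passing to the next tier only deletes some of them.

Deleting density $\phi$ from a set, while leaving density at least $1/2$, moves its mean by at most $2\sqrt{\phi\mathcal E}$. This follows from Cauchy–Schwarz and (4). Similarly, $Q((z-c)1_S)$ has mean zero and norm at most $e$, so the nonempty seeds of tier 1 have mean within $2\sqrt{\phi_1}\,e$ of $c$.

Add these shifts and those from Lemma A.1(e). They are bounded by a geometric series. Hence the mean $c^*$ of the top-level models of tier $2R$ satisfies
$$|c^*-c|=O\big(e\sqrt{f_1/m}\big)=O\big(\sqrt{f_1V/n}\big).$$
There are at least $m/2$ such models, so Jensen's inequality gives
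$$(\bar y_{\mathcal A}-c^*)^2\le\frac{Rm^2E^*}{(n/2)(m/2)}\le8E^*\le\beta V.$$
This proves (3). ∎

### B.3 Proof of Corollary 4.3

Assume $\epsilon\le(1-\alpha')/2$. Take a $d$-regular expander on $[n]$ whose walk matrix is within $\lambda'$ of $J$. *Committee $j$* consists of node $j$ and its neighbors, and it simulates node $j$ of Sweep. By the calculation in Lemma A.1(d), at most $f'=\lambda'^2f/(1-\alpha')^2$ committees lose all their members. Choose the constant $\lambda'$ so that $f'\le\alpha n$ and $Kf'\le\epsilon f$.

To simulate a message, every member of the sending committee sends it to every member of the receiving committee. The receivers then forward what they hold to one another for $d+1$ rounds. If any member remains, one of these rounds had no crash in the committee, so the remaining members agree on whether the message arrived. A message can be lost only if one of the two committees has died. This costs a constant factor.

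Deliver the members' inputs to each committee in the same way. Committee $j$ takes $x'_j=x_j$ if that input arrived, and otherwise the first input that did. For a committee that dies during this phase, put $x'_j=x_j$. Then $x'$ differs from $x$ in at most $f$ places, and $\frac1n\sum_j(x'_j-\bar x)^2\le(d+1)\mathrm{CD}(x)$. By Cauchy–Schwarz, $(\bar x'-\bar x)^2=O(f/n)\,\mathrm{CD}(x)$.

Run Sweep with parameter $\beta/(d+1)$, and let node $j$ adopt the decision of committee $j$. At most $\epsilon f$ survivors fail to accept. Restricting to surviving nodes cannot increase the consensus distance. Since $|\mathcal A|\ge(1-\alpha')n/2$, it moves the mean by $O(\sqrt{\beta\,\mathrm{CD}(x)})$. ∎

### B.4 Proof of Theorem 4.5

In this proof, norms are Euclidean. By (1), the number of empty nodes satisfies $g_{t+1}\le Kf+g_t/2$. Thus $g_t\le2Kf$, and Theorem 4.2 applies in every round.

Let $\bar x_t$ and $C_t$ be the mean and consensus distance on $\mathcal A_t$. Compare each updated model with $\bar x_t-\gamma\nabla F(\bar x_t)$. Using $\gamma L\le1$ and (2),
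$$\mathbb EC_{t+1}\le4\beta\big(2\,\mathbb EC_t+\gamma^2(\sigma^2+\mathcal H^2)\big).$$
Since $\beta\le1/16$, this gives $\mathbb EC_t\le8\beta\gamma^2(\sigma^2+\mathcal H^2)$.

Condition on the past and on the current crash pattern. Then $\bar x_{t+1}$ averages the updated models with a fixed probability vector $\pi$ on $\mathcal A_t$. Inequality (3) holds for all inputs. Applying it to the input $\pi_j-1/|\mathcal A_t|$, and accounting for the empty nodes, gives
$$\delta:=n\sum_{j=1}^n(\pi_j-1/n)^2=O(f/n+\beta).$$
The conditional variance of $\bar x_{t+1}$ is at most $\gamma^2\sigma^2(1+\delta)/n$. Its conditional mean is $\bar x_t-\gamma(\nabla F(\bar x_t)+r_t)$, where
$$r_t=\sum_j\big(\pi_j-\tfrac1n\big)\big(\nabla F_j(\bar x_t)-\nabla F(\bar x_t)\big)+\sum_{j\in\mathcal A_t}\pi_j\Big(\nabla F_j(x_t^{(j)})-\nabla F_j(\bar x_t)-\frac{x_t^{(j)}-\bar x_t}{\gamma}\Big).$$
By Cauchy–Schwarz, $\|r_t\|\le\sqrt\delta\,\mathcal H+2\gamma^{-1}\sqrt{(1+\delta)C_t}$. Hence
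$$\mathbb E\|r_t\|^2=O\big(f\mathcal H^2/n+\beta(\sigma^2+\mathcal H^2)\big).$$
Smoothness and $\gamma L\le1$ now give
$$\mathbb EF(\bar x_{t+1})\le\mathbb EF(\bar x_t)-\frac\gamma2\mathbb E\|\nabla F(\bar x_t)\|^2+\frac\gamma2\mathbb E\|r_t\|^2+O\Big(\frac{L\gamma^2\sigma^2}n\Big).$$
Sum over $t$, substitute $\gamma$, and use $\frac1n\sum_{i\in\mathcal A_t}\|\nabla F(x_t^{(i)})\|^2\le2\|\nabla F(\bar x_t)\|^2+2L^2C_t$. ∎

### B.5 Proof of Lemma A.1

A position $p\in T_q$ averages over at least a $1-\eta$ fraction of its edges, and all of these come from $S_q$. Thus $y'_p=\sum_vP_{pv}y_v$, where the row $P_{p\cdot}$ sums to 1 and
$$0\le P_{pv}\le2A_{pv}1_{S_q}(v).\tag{7}$$
Set the rows of $P$ outside $T_q$ to zero.

**(a)** Assume $q\ge q'$, so that $S_q\subseteq S_{q'}$. On $[m]^2$, with the normalized norm, define
$$h(v,v')=(y_v-y_{v'})1_{S_q}(v)1_{S_{q'}}(v').$$
Let $\bar h$ be its mean, and let $\hat A=A\otimes A$. Then $\|h\|^2=\mathcal E(y;S_q,S_{q'})$ and $\|\hat Ah-\bar h\|\le\lambda\|h\|$.

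For $(p,p')\in T_q\times T_{q'}$, choose one uniform edge at $p$ and, independently, one at $p'$. The difference $y'_p-y'_{p'}$ is the mean of $h$ at the other endpoints, conditioned on both edges being used. That event has probability at least $1-2\eta$. Cauchy–Schwarz on its complement gives
$$|y'_p-y'_{p'}|\le2\Big(|\hat Ah|+\sqrt{2\eta\,\hat A(h^2)}\Big)(p,p').$$
Taking norms,
$$\sqrt{\mathcal E(y';T_q,T_{q'})}\le2\big(\lambda+\sqrt{2\eta}\big)\|h\|+2|\bar h|\sqrt{\mu(T_q)}.$$

Suppose $\mu(S_q)\ge1-2\eta$. The function $h$ sums to zero on $S_q\times S_q$, and the rest of its support has density at most $2\eta$. So $|\bar h|\le\sqrt{2\eta}\,\|h\|$.

Otherwise every $p\in T_q$ has $((A-J)1_{S_q})_p>\eta$. So $\mu(T_q)\le\lambda^2/\eta^2=\eta^2$, while $|\bar h|\le\|h\|$.

In both cases the total factor is at most $2\eta^2+4\sqrt{2\eta}\le\theta$.

**(b)** Apply Jensen's inequality and (7).

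**(c)** Put $w=(y-c)_+1_{S_q}$. On $T_q$, (7) gives $y'-c\le2Aw\le2e+2(A-J)w$. The last term has norm at most $2\lambda e$.

**(d)** If $p\notin T_q$, then $(A1_X)_p>\eta$, so $((A-J)1_X)_p>\eta/2$. Such positions have density at most $4\lambda^2\mu(X)/\eta^2=4\eta^2\mu(X)$.

**(e)** Put $w=(y-\bar y_{S_q})1_{S_q}$. Since $Aw$ has mean zero, $\mu(T_q)(\bar y'_{T_q}-\bar y_{S_q})$ is the mean of $(P-A)w$. Because no level exceeds $q$, the rows of $P$ and $A$ agree except at neighbors of $X$. These have density at most $D\mu(X)$. Also $|P-A|\le A$ entrywise. The mean is therefore at most $\sqrt{D\mu(X)}\,\|w\|$ in absolute value. Finish with (4) and $\mu(S_q),\mu(T_q)\ge1/2$. ∎

### B.6 Proof of Lemma A.2

We include the standard argument. For each $j\ge0$ with $2^j<N$, place an expander on each window $(i2^{j+1},(i+2)2^{j+1}]$, $i\ge0$. Keep the non-loop edges inside $[N]$, orient them forward, and add all edges $t\to t+1$. The degree is $O(\log N)$.

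An interval of length $r\ge2$ lies in a window of length less than $4r$. By the expander mixing lemma, disjoint subsets $Y,Z$ of the interval with no edge between them satisfy
$$|Y||Z|\le16\lambda^2r^2.\tag{8}$$

Call $s$ *clear* if every interval in $[N]$ with endpoint $s$ has at most one eighth of its points in $B$. The points that violate this to the right can be covered greedily by disjoint violating intervals, of total length at most $8|B|$. The same holds to the left. So at most $16|B|$ points are not clear.

Fix a clear $s$. Let $h(r)$ count the points of $[s,s+r)\setminus B$ that cannot be reached from $s$ while avoiding $B$. We show by induction that $h(r)\le r/8$, starting from $h(1)=0$. Among the first $\lceil r/2\rceil$ points, at least $3r/8$ are reachable. By (8), the remaining points contribute at most $43\lambda^2r\le\lfloor r/2\rfloor/8$ to $h(r)$. This completes the induction.

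If $s<t$ are both clear, then $s$ reaches at least three quarters of $[s,t]$. By symmetry, at least three quarters of $[s,t]$ reach $t$. Hence $s$ reaches $t$. Joining consecutive clear points gives the path. ∎

### B.7 Proof of Lemma A.3

Induct on $t$. For $t=0$, either one of the two sets is empty, or $q,q'\le0$ and the bound is at least $E_0$.

Let $t\ge1$. Tier $t$ copies its initial pairs, position by position, from at most $2R\le2^k$ source layers of time at most $t-1$. A final level of at least $q'$ means a level of at least $q'-1$ before the increment.

If $s<t$, apply Lemma A.1(b) $k$ times, with $c$ ranging over the models of $a$. Summing over the sources $b'$ of tier $t$,
$$E(a,q;b,q')\le2^k\sum_{b'}E(a,q;b',q'-1)\le4^kE_0\,4^{k(s+t-1)}\theta^{2k(q+q'-1-(t-1))}.$$

If $s=t$, then $a=b$. Apply Lemma A.1(a) $k$ times and sum over pairs of sources:
$$E(a,q;a,q')\le\theta^{2k}\sum_{a',b'}E(a',q-1;b',q'-1)\le\theta^{2k}4^kE_0\,4^{k(2t-2)}\theta^{2k(q+q'-2-(t-1))}.$$

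Both right-hand sides are at most the claimed bound. ∎

### B.8 Proof of Lemma A.4

Start with a partition $\mathcal P_1$ into blocks of at most $\lfloor n/8\rfloor$ edges. Since $u\ge5$, we can take it to have $N_1\le17M'/n\le10^u$ blocks. We refine repeatedly and stop as soon as $\kappa_1\le f$.

If $\mathcal P_j$ fails, choose a set $G_j$ of exactly $f$ gaps captured by one sequence. Split $G_j$ into at most $N_j$ *bundles* according to the starting block. All gaps of a bundle cross the cut at the end of that block.

To form $\mathcal P_i$, keep all earlier cuts. For every $j<i$ and every bundle $\mathcal B$ of $G_j$, add at most $4^{i-j}$ cuts so that each block starts at most
$$4^{j-i}|\mathcal B|+2\tag{9}$$
gaps of $\mathcal B$. A greedy scan achieves this, because each edge starts at most two gaps. Then
$$N_i\le N_{i-1}+\sum_{j<i}4^{i-j}N_j,$$
so $N_i\le10^{i-1}N_1$ by induction. For $i\le\lfloor4u\rfloor+1$, this is at most $10^{5u}$.

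Now observe that *the gaps captured by one sequence that cross a given cut all start in the same block*. Indeed, a captured gap starting in $a_r$ crosses only cuts between $a_r$ and $a_{r+1}$, and these ranges of cuts are disjoint.

So if $\mathcal P_i$ fails, $G_i$ meets each earlier bundle in at most the number (9) of gaps. Therefore
$$\Big|G_i\cap\bigcup_{j<i}G_j\Big|\le\sum_{j<i}\big(4^{j-i}f+2N_j\big)\le\frac f3+\frac29\,10^{5u}<\frac f2 .$$
Each failure thus contributes more than $f/2$ new gaps. Since there are at most $2M'=2uf$ gaps, one of the first $\lfloor4u\rfloor+1$ partitions succeeds. ∎

### B.9 Proof of Lemma A.5

Use downward induction on $a$. Let $V_a$ be the set of nodes appearing in block $a$, so that $|V_a|\le n/4$. For $c>a$, let $U_c\subseteq V_a$ consist of the nodes with a gap from block $a$ to block $c$. Prepending $a$ to an optimal sequence for $\kappa_c$ shows that
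$$|U_{a+1}|+\dots+|U_c|+\kappa_c\le\kappa_a.\tag{10}$$

Transform each of the two executions as follows. For $c=a+1,\dots,N$, in this order:

1. Replace $\tau(v)$ by $\min\{\tau(v),N\}$ for all $v\in U_c$. No message changes, so this is one adjacent step.
2. For $c'=N,N-1,\dots,c$, replace $\tau(v)$ by $\min\{\tau(v),c'-1\}$ for all $v\in U_c$. The executions before and after each replacement differ only in block $c'$. Join them by the induction hypothesis.

While $U_c$ is processed, the executions being joined have at most $f_0+|U_{a+1}|+\dots+|U_c|$ crashes. The connecting chains add at most $\kappa_{c'}\le\kappa_c$. By (10), the total never exceeds $f_0+\kappa_a$.

The two resulting executions still differ only in block $a$. In both, no node of $V_a$ delivers anything after block $a$: a node of $U_c$ next appears in block $c$ and has crashed by then, and the other nodes of $V_a$ never appear again.

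Messages before block $a$ coincide, because the loops of their senders also precede block $a$. Nodes outside $V_a$ have the same inputs and receive nothing in block $a$. Afterwards they hear only from one another. By induction along the schedule, their views coincide. Hence the two executions are adjacent.

For $a=N$, the chain consists of this single step. For $a<N$, its length is at most
$$1+2N\big(1+N(5N^2)^{N-a-1}\big)\le(5N^2)^{N-a}.\qquad∎$$
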